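# The Limiting Throughput-Energy Curve of Large Random Multi-Hop Wireless Networks with Device Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang, Shi, Hou, Lou, and Sherali introduced the optimal throughput-energy curve of a multi-hop network in which each active link draws a fixed device power. They proved that the curve is monotone, has a starting point, and saturates, but its shape remained unknown. We determine it for large random networks in their orthogonal-channel model, with Poisson nodes at any density above the percolation threshold. In the first part, the number of sessions is fixed while the area grows. We prove that the rescaled curve converges to the value of a Gilbert network problem in the plane, whose cost per unit length is deterministic. In the second part, we then let the number of sessions grow. The limit becomes an explicit concave curve that is the same for all radio parameters and supercritical densities, up to the scales of its two axes. It begins as the 2/3 power of the energy budget, and device power affects only the scale of the energy axis.**

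***Index Terms*—Total network energy, device power, throughput-energy curve, continuum percolation, Gilbert networks.**

## I. Introduction

An operator who pays for the energy of a whole network needs to know how much throughput each budget buys. Jiang et al. [1] expressed this as an optimal throughput-energy curve, and showed how to approximate each of its points by a mixed-integer linear program. Their model charges a device power for every active link, which makes the problem combinatorial. They established three qualitative properties of the curve and computed it on random networks. We study two questions that these computations raise: (i) whether the curve of a random network has a limit as the network grows, and (ii) what shape it has and how that shape depends on the device power.

There is a large literature on scaling laws for throughput [2], [3] and for energy per bit [4], [5]. These laws give orders of growth, so they cannot describe a curve whose budgets and throughputs each vary by constant factors. Worst-case approximation algorithms for routing with startup costs (see, e.g., [6]) do not describe it either.

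Sharp constants are available for massively dense networks, where a relay can be found wherever it is wanted and one optimizes a single hop length [7], [8]. At a fixed density, as in the experiments of [1], this reasoning fails. Links have random lengths, flows split and merge to match them, and sessions detour to share device power.

The closest mathematical results concern first-passage percolation [9], [10], which treats one path with additive costs, and Aldous's limit theorem for multicommodity flow with random quadratic costs on a lattice [11]. We borrow their comparison of a large region with many smaller ones, and we use percolation crossings as in [3]. Our link costs, however, are neither additive nor convex, and links at a node compete for its power. The limit is consequently of another kind: a network design problem of the type introduced by Gilbert [12] and studied as branched transport [13].

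Our contributions are as follows. All assume orthogonal channels, Poisson nodes of supercritical density in a square of side $L$, and $k$ sessions with independent uniform endpoints.

- First, for each fixed $k$, we prove that the curve at budgets proportional to $L$ converges to the value of a Gilbert network problem, at every continuity point of that value (Theorem 1). The relays enter the limit only through a deterministic cost function and the local capacities of the terminals.
- Second, letting $L\to\infty$ and then $k\to\infty$, we prove that the maximum throughput at budget $P$ is
$$k\bar C\left[\Psi\!\left(\frac{P}{e^*\bar C kL}\right)+o(1)\right],$$
uniformly in $P$ (Theorem 2). The function $\Psi$ is explicit and depends only on the distribution of session weights. The constants are a mean session capacity $\bar C$ and a minimum energy per bit per unit distance $e^*$.
- Third, we show that device power enters only through $e^*$, and that $e^*$ tends to an explicit value at high density (Property 1).

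Section II gives the model. Section III studies the transport of a given rate over a long distance. Sections IV and V prove the two theorems. Section VI evaluates the limit curve, and Section VII concludes.

## II. Network Model

### A. Nodes, Flows, and Energy

Relays form a Poisson process of intensity $\lambda$ in $[0,L]^2$, which we view as part of a process on the whole plane. Two nodes at distance at most 1 are joined by a link in each direction. We assume $\lambda>\lambda_c$, the critical intensity above which this graph has an infinite component. Numerically, $\lambda_c$ corresponds to a mean degree of about 4.5. The networks in [1] have nominal mean degrees between 5.6 and 6.3.

Session $f\in\{1,\dots,k\}$ has a weight $w_f$ and two points $s_f,t_f$ that are uniform in the unit square. Its *terminals* are additional nodes at $Ls_f$ and $Lt_f$. Weights are positive, bounded, and identically distributed. All these variables are independent. Let $D_f=|s_f-t_f|$.

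Every link has its own channel of bandwidth $B$. By Shannon's formula, carrying rate $x$ over a link of length $d$ takes transmission power
$$p(d,x)=N_0B\,d^{\alpha}\,(2^{x/B}-1),$$
where $N_0$ is the noise density and $\alpha>0$ is the path-loss exponent.

A *flow* is a finite family of directed paths with rates. It puts a load $x_l$ on each link $l$, of length $d_l$. It is *feasible* if at every node the powers $p(d_l,x_l)$ of the outgoing links sum to at most $P_{\max}$. Its energy is
$$\mathcal E(x)=\sum_{l:\,x_l>0}\bigl(P_d+p(d_l,x_l)\bigr),$$
where $P_d>0$ is the device power. Reducing loads preserves feasibility and does not increase energy, so walks can always be shortened to paths.

Let $U_L(P)$ be the maximum of $\sum_f w_fr_f$ over feasible flows of energy at most $P$ that carry rate $r_f$ for session $f$. This is the optimal throughput-energy curve of [1].

Define $c>0$ by $p(1,c)=P_{\max}$. By convexity, a flow is feasible if each node sends a total rate of at most $c$. Also define
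$$e_0=\inf\left\{\frac{P_d+p(d,x)}{xd}:\ 0<d\le1,\ x>0,\ p(d,x)\le P_{\max}\right\}.$$
The product $xd$ is bounded on this set, so $e_0>0$. Every feasible flow satisfies $\mathcal E(x)\ge e_0\sum_l x_ld_l$.

### B. Terminal Capacities

Write $\mathbb D(z,\rho)$ for the disk with center $z$ and radius $\rho$. Add a node at the origin of a Poisson process. For $m>1$, let $C^{\rm out}(m)$ be the largest rate of a feasible flow from the origin to nodes outside $\mathbb D(0,m)$. Let $C^{\rm in}(m)$ be the largest rate in the opposite direction. Both depend only on the nodes in $\mathbb D(0,m+1)$, and they decrease to limits $C^{\rm out}$ and $C^{\rm in}$.

We couple the networks of different sizes. Each terminal receives its own independent Poisson process, which supplies the relays within distance $\sqrt L$ of it. One further process supplies all other relays. For large $L$ these disks are disjoint, so the law of the network is unchanged.

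Let $C_f$ be the minimum of $C^{\rm out}$ at the source and $C^{\rm in}$ at the destination of session $f$. The $C_f$ are independent and identically distributed, and independent of the positions and weights. Put $\bar C=\mathbb E\,C_f$. Then $\bar C>0$, since $C_f\ge c$ when both terminals lie in infinite components. Also $\bar C<\infty$, since the full-power capacities of the links at a node have an integrable sum.

Until Section V, we condition on positions and weights. The abbreviation w.h.p. means with probability tending to 1. Table I collects the main notation.

**TABLE I. Notation**

| Symbol | Definition |
|---|---|
| $U_L(P)$ | Maximum weighted throughput at budget $P$ |
| $C_f,\ \bar C$ | Capacity of session $f$, and its mean |
| $\mu(a,b)$ | Energy per unit length for rate $a$ one way and $b$ the other |
| $e^*$ | Infimum of $\mu(a,b)/(a+b)$ |
| $\Pi_k$ | Limit curve for $k$ sessions |
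| $\Psi$ | Normalized limit curve for many sessions |

## III. The Energy Cost of Long-Distance Transport

We want to build long flows from short ones. The obstacle is that an optimal short flow may end at dead ends, or at nodes with no power left.

Our idea is as follows. Lowering all rates by a small fraction frees a little power at every node. Many nested rings around an endpoint can then each take over a small share of the traffic. Section III-A makes this precise, and Section III-B uses it to prove that energy per unit length has a limit.

### A. Joining Flows

The following percolation estimate is proved in the appendix.

*Lemma 1:* There is a constant $K$, depending only on $\lambda$, with these properties.

(a) Let $\ell\ge h\ge K$. Except with probability $K\ell e^{-h/K}$, a given $\ell\times h$ rectangle contains a path of at most $K\ell$ relays whose ends are within distance $K$ of the two short sides.

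(b) Let $\rho\ge K$. Except with probability $Ke^{-\rho/K}$, the annulus $\{y:\rho<|y-z|<3\rho\}$ contains a *ring*. This is a tree of links on at most $K\rho$ relays that contains a node of every relay path from $\mathbb D(z,\rho)$ to the outside of $\mathbb D(z,3\rho)$.

Fix an integer $T$. We use two structures.

- A *junction* of radius $\rho$ at $z$ consists of $T$ rings, of radii $\rho,4\rho,\dots,4^{T-1}\rho$. It has at most $K4^T\rho$ nodes. A path *crosses* it if it has a relay subpath with one end in $\mathbb D(z,\rho)$ and the other outside $\mathbb D(z,4^T\rho)$. Such a path meets every ring.
- A *connector* of width $h$ along a segment of length $\ell$ consists of $T$ paths from Lemma 1(a), lying in disjoint parallel strips of width $h/T$ around the segment. It has at most $TK\ell$ nodes. Its paths end within distance $h$ of the ends of the segment. It crosses a junction if all its paths do.

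Suppose we are given a feasible flow $x$, some node-disjoint junctions, and some node-disjoint connectors. A *route* is a sequence of *pieces*, each of which is a path of $x$ or a connector taken in one direction. Between consecutive pieces there is a junction that both cross. No junction or connector occurs twice on a route.

A piece between two junctions must split into an earlier part that crosses the first and a later part that crosses the second. This is automatic for a path that runs between the inner disks of two junctions whose outer disks are more than distance 1 apart.

*Lemma 2:* Let $0<\epsilon<1$ and $T\ge 2X/(c\epsilon)$. Give the routes rates with sum at most $X$, using no path of $x$ beyond its rate. Then some feasible flow carries $1-\epsilon$ times the rate of every route from the start of its first piece to the end of its last. Its energy is at most $\mathcal E(x)+(2P_d+P_{\max})n$, where $n$ is the number of nodes in the junctions and connectors.

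**Proof** Split every route into $T$ equal shares. Share $j$ uses the $j$-th path of each connector. At each junction, it leaves the current piece at a node of the $j$-th ring, follows that ring to a node of the next piece, and continues from there.

The resulting load is $x'+y$, where $x'\le x$ and $y$ lies on the rings and connectors. A node belongs to at most one ring and one connector path. It therefore sends at most $2X/T\le c\epsilon$ in $y$, so $y/\epsilon$ is feasible. Since $p$ is convex in the rate and
$$(1-\epsilon)(x'+y)\le(1-\epsilon)x+\epsilon\,(y/\epsilon),$$
the left side is feasible. Its transmission power exceeds that of $x$ by at most $P_{\max}n$, and it activates at most $2n$ new links. □

### B. The Cost per Unit Length

A *tile* of side $M$ is an open square with two *gates* $z,z'$, the midpoints of two opposite sides. Its *axis* is the segment $zz'$. A *traversal* with rates $(a,b)$ is a feasible flow on the relays of the tile that carries $a$ from $\mathbb D(z,M^{1/10})$ to $\mathbb D(z',M^{1/10})$ and $b$ back. The two directions may share links.

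Let $Y_M(a,b)$ be the least energy of a traversal, or $\infty$ if none exists. Its law does not depend on the position or orientation of the tile.

A connector of width $M^{1/10}$ with $\lceil(a+b)/c\rceil$ paths supports a traversal. Hence there is a constant $K_1$ such that
$$Y_M(a,b)\le K_1(1+a+b)M, \tag{1}$$
except with a probability smaller than every power of $1/M$. Define
$$y_M(a,b)=\frac{\mathbb E\min\{Y_M(a,b),M^2\}}{M},\qquad \mu(a,b)=\sup_{\theta<1}\ \liminf_{M\to\infty}\,y_M(\theta a,\theta b).$$

The function $\mu$ is nondecreasing in each argument, and $\mu(0,0)=0$. Rotating the tile shows that $\mu(a,b)=\mu(b,a)$. Every path in a traversal has length at least $M-2M^{1/10}$. Thus, for $a+b>0$,
$$\max\{P_d,\ e_0(a+b)\}\le\mu(a,b)\le K_1(1+a+b). \tag{2}$$

*Lemma 3:* Fix $a,b\ge0$, $0<\theta<1$, and $\eta>0$. The following hold w.h.p. as $M\to\infty$.

(a) There is a traversal with rates $(\theta a,\theta b)$ and energy at most $(\mu(a,b)+\eta)M$, all of whose nodes are within $\sqrt M$ of the axis.

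(b) $Y_M(a,b)\ge(\mu(a,b)-\eta)M$.

**Proof** Let $m$ be large and $m^2\le M\le m^4$. Cut the axis into $n=\lfloor M/m\rfloor$ segments. All have length $m$ except the last, whose length lies in $[m,2m)$. Erect a tile on each.

Put $\epsilon=(\log m)^{-1/2}$ and $T=\lceil2(a+b)/(c\epsilon)\rceil$, so that $4^T=m^{o(1)}$. Place a junction of radius $(2m)^{1/10}$ at every shared gate. Except with probability $o(m^{-10})$, all junctions exist and (1) holds in every small tile.

The small tiles are disjoint, so their optimal traversals together form a feasible flow. Lemma 2 joins them into a traversal of the large tile. It has rates $(1-\epsilon)(a,b)$, stays within $m$ of the axis, and has energy at most
$$\sum_{i<n}\min\{Y^{(i)},K_1(1+a+b)m\}+O(Mm^{-1/2}). \tag{3}$$
Here the $Y^{(i)}$ are independent copies of $Y_m(a,b)$, and the error term covers the junctions and the last tile. Taking expectations gives
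$$y_M\bigl((1-\epsilon)a,(1-\epsilon)b\bigr)\le y_m(a,b)+O(m^{-1/2}), \tag{4}$$
uniformly for bounded $a,b$.

Any $M\ge m^2$ can be reached from $m$ by one step into $[m^2,m^4)$, followed by repeated squaring. Along these steps, the values of $\epsilon$ sum to $O((\log m)^{-1/2})$ and the errors in (4) sum to $O(m^{-1/2})$. Therefore
$$\limsup_M y_M(\theta a,\theta b)\le\liminf_m y_m(a,b)\qquad\text{for all }\theta<1.$$
Applying this to slightly reduced rates gives
$$\limsup_{M}y_M(\theta a,\theta b)\le\mu(a,b)\qquad\text{for all }\theta<1. \tag{5}$$

For (a), use the construction with $m=\sqrt M$ and rates $\theta'(a,b)$, where $\theta<\theta'<1$. The summands in (3) are independent and $O(m)$. By Chebyshev's inequality, their sum is w.h.p. at most $My_m(\theta'a,\theta'b)+o(M)$. Now apply (5).

For (b), write $\mu=\mu(a,b)$ and take $\eta'>0$. Choose $\theta<1$ with $\liminf y_M(\theta a,\theta b)\ge\mu-\eta'$, and put $V=\min\{Y_M(\theta a,\theta b),M^2\}/M$. By (a) and (1), $\mathbb E(V-\mu)^+\to0$. It follows that $\limsup\mathbb E(\mu-V)^+\le\eta'$.

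Since $Y_M(a,b)/M\ge V$, Markov's inequality bounds the limiting probability that (b) fails by $\eta'/\eta$. Finally, let $\eta'\to0$. □

The lower bound survives when a flow may choose its entry and exit points in a thin rectangle.

*Lemma 4:* Given $X>0$, $0<\theta<1$, and $\eta>0$, there is $\zeta\in(0,\eta)$ with the following property. Fix rates with $a+b\le X$ and a rectangle $Q$ of length $\ell$ and width $\zeta\ell$. Consider feasible flows on the relays of $LQ$ that carry $a$ from within distance 1 of one short side to within distance 1 of the other, and $b$ back. W.h.p. as $L\to\infty$, every such flow has energy at least $(\mu(\theta a,\theta b)-\eta)\ell L$.

**Proof** Put $\epsilon=1-\theta$, $T=\lceil2X/(c\epsilon)\rceil$, and $\rho=\zeta\ell L$, where $4^{T+1}\zeta<1$. Place a junction of radius $\rho$ at the midpoint of each short side of $LQ$.

Prolong the axis of $LQ$ by $2\cdot4^T\rho$ at each end. Erect a tile on the prolonged axis, and call its side $M\ge\ell L$. Place a connector of width $M^{1/10}$ along each prolongation. W.h.p. these junctions and connectors exist, and they lie in the tile. They have at most $K_2\zeta\ell L$ nodes, where $K_2$ depends only on $T$ and $K$.

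Lemma 2 turns any flow $x$ as in the statement into a traversal with rates $(\theta a,\theta b)$. Hence
$$Y_M(\theta a,\theta b)\le\mathcal E(x)+(2P_d+P_{\max})K_2\zeta\ell L.$$
Choose $\zeta$ so that the last term is at most $\eta\ell L/2$, and apply Lemma 3(b) with error $\eta/2$. □

## IV. The Limit Curve for a Fixed Number of Sessions

A *design* is a finite multigraph whose vertices are points of the plane, including all $s_f$ and $t_f$. For each session $f$, it has paths from $s_f$ to $t_f$ with total rate $r_f$. If edge $e$ has Euclidean length $|e|$ and carries total rates $a_e,b_e$ in its two directions, the *cost* of the design is
$$\sum_e|e|\,\mu(a_e,b_e).$$
Branch points may be placed freely, as in Gilbert's problem [12]. For $\beta>0$, define
$$\Pi_k(\beta)=\sup\Bigl\{\sum_fw_fr_f:\ \text{designs of cost less than }\beta\text{ with all }r_f\le C_f\Bigr\}.$$

We first show that the random network can realize every design. We then show that it can do nothing better.

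### A. Realizing a Design

Any design can be put in a convenient form by the following steps:

1) Project it onto a closed square that lies in the open unit square and contains the terminals.
2) Subdivide each edge.
3) Move the nonterminal vertices slightly, to rational points in general position.
4) Round the path rates down to nearby rationals.
5) Insert vertices at edge crossings, and remove loops from paths.

Call the result *plain*. The increase in cost and the loss of rate can be made arbitrarily small. For given terminals, there are only countably many plain designs.

*Lemma 5:* Fix a plain design with rates $r_f$ and cost $g$. Fix $0<\theta<1$ and $\eta>0$. W.h.p., if $r_f\le C_f$ for all $f$, then the network has a feasible flow with session rates $\theta r_f$ and energy at most $(g+\eta)L$.

**Proof** Choose $\epsilon>0$ with $(1-\epsilon)^2\ge\theta$. Put $X=\sum_fr_f$ and $T=\lceil2X/(c\epsilon)\rceil$. Take $\rho>0$ so small that the disks of radius $3\cdot4^T\rho$ about the vertices are disjoint and lie in the unit square.

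Shorten every edge by $\rho/2$ at both ends. The shortened edges are disjoint, and avoid all vertices. After scaling by $L$, Lemma 3(a) gives a traversal along each edge $e$ with rates $(1-\epsilon)(a_e,b_e)$. It stays within $O(\sqrt L)$ of the shortened edge. The total energy of these traversals is w.h.p. at most $(g+\eta/3)L$.

Since $r_f\le C_f$, the source of $f$ can send rate $(1-\epsilon)r_f$ beyond distance $4^TL^{1/10}$. Likewise, its destination can receive this rate from that distance. W.h.p. these local flows involve $O(L^{1/5})$ nodes, and thus have energy $O(L^{2/5})$. For large $L$, the traversals and local flows use disjoint sets of nodes. Their union is therefore feasible.

Place a junction of radius $\rho L$ at each scaled vertex, and a second junction of radius $L^{1/10}$ at each terminal. From each terminal, run a connector of length $2\cdot4^T\rho L$ and width $L^{1/10}$. It crosses the two junctions of that terminal, one after the other.

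Each path of the design now gives routes consisting of:

- a path of the local flow at the source, followed by the source's connector;
- one traversal path for each edge;
- the destination's connector, followed by a path of its local flow.

Divide $1-\epsilon$ times the rate of the design path proportionally among these routes, and apply Lemma 2. The junctions and connectors have $O(\rho L)+o(L)$ nodes, with a constant independent of $\rho$. For small $\rho$, they add at most $\eta L/3$ to the energy. □

### B. Recovering a Design from a Flow

The converse uses compactness for connected sets of finite length, as is customary in branched transport [13]. Write $\mathcal H^1$ for one-dimensional Hausdorff measure. A *continuum* is a compact connected set. We use three classical facts [14, Chs. 1 and 3].

- **(F1)** A bounded sequence of continua has a subsequence that converges to a continuum in the Hausdorff metric. The length of the limit is at most the lower limit of the lengths (Blaschke, Gołąb).
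- **(F2)** A continuum of finite length is arcwise connected, and has an approximate tangent line at $\mathcal H^1$-almost every point.
- **(F3)** Suppose that each point of a set $S$ lies in arbitrarily small members of a family of closed sets. Then there are countably many disjoint members that either cover $\mathcal H^1$-almost all of $S$ or have infinite total diameter (Vitali).

At a point $y$ as in (F2), the part of the continuum in $\mathbb D(y,\rho)$ lies within $o(\rho)$ of the tangent line. Indeed, a point at distance $\delta\rho$ from the line would force, by connectedness, a length of at least $\delta\rho/2$ to lie at distance at least $\delta\rho/2$ from it. This contradicts approximate tangency for small $\rho$.

Arcwise connectedness has a second consequence. Finitely many points of a continuum $Z$ lie on a tree inside $Z$. They can therefore be joined by a straight-line spanning tree of length at most $2\mathcal H^1(Z)$.

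*Theorem 1:* Let $\lambda>\lambda_c$ and fix $k$. Use the coupling of Section II-B. For all $\beta,\epsilon>0$,
$$\lim_{L\to\infty}\Pr\bigl[\Pi_k(\beta)-\epsilon\le U_L(\beta L)\le\Pi_k(\beta+\epsilon)+\epsilon\bigr]=1.$$
Moreover, $U_L(\infty)\to\sum_fw_fC_f$ in probability.

**Proof** Consider the events of Lemma 5 for plain designs and rational parameters. Consider also the events of Lemma 4 for rational parameters and rectangles whose axes have rational endpoints. This is a countable list. By the Borel–Cantelli lemma and diagonalization, every sequence $L\to\infty$ has a subsequence along which, almost surely, each event holds eventually. Fix such an outcome. It suffices to show that, for $\beta'>\beta$,
$$\Pi_k(\beta)\le\liminf U_L(\beta L),\qquad \limsup U_L(\beta L)\le\Pi_k(\beta'). \tag{6}$$
The first inequality follows from Lemma 5. We prove the second in four steps.

*Step 1: Take a limit of the active links.* Choose optimal flows along a subsequence that attains the upper limit. For each fixed $m$ and all large $L$, the rate of session $f$ is at most $C^{\rm out}(m)$ at its source and $C^{\rm in}(m)$ at its destination. We may thus assume that the rates converge to limits $r_f\le C_f$. Fix a rational $X>\sum_fr_f$.

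Let $\Gamma_L$ be the union of the terminals and the active links, drawn as segments and scaled by $1/L$. There are at most $\beta L/P_d$ active links, so $\mathcal H^1(\Gamma_L)\le\beta/P_d$. Every component contains a terminal. Apply (F1) to the component of each terminal. Along a further subsequence, $\Gamma_L$ converges to a compact set $\Gamma$ of finite length, each of whose components contains a terminal.

*Step 2: Cover the limit by thin rectangles.* Fix rational $\theta\in(0,1)$ and $\eta\in(0,1)$, and take $\zeta$ from Lemma 4. By the tangent property, almost every $y\in\Gamma$ lies in the middle third of arbitrarily small closed rectangles with these properties:

- the width is $\zeta$ times the length, and the axis has rational endpoints;
- the rectangle contains no terminal;
- its long sides miss $\Gamma$.

The component of $y$ must leave such a rectangle through a short side. So the length of $\Gamma$ inside it is at least one third of the rectangle's length. By (F3), there are disjoint such rectangles $Q_1,\dots,Q_n$, of lengths $\ell_i$, with
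$$\sum_i\ell_i\le3\mathcal H^1(\Gamma),\qquad \mathcal H^1\Bigl(\Gamma\setminus\bigcup_iQ_i\Bigr)<\eta.$$

Let $Z$ consist of $\Gamma\setminus\bigcup_i\operatorname{int}Q_i$ and all the short sides. It is compact, and
$$\mathcal H^1(Z)\le\eta+2\zeta\sum_i\ell_i=O(\eta).$$
Here and below, the implied constant does not depend on $\eta$.

*Step 3: Construct a design.* Mark the terminals and the midpoints of the short sides. In each component of $Z$, join the marked points by a straight-line spanning tree. These trees have total length at most $2\mathcal H^1(Z)$. Let $H$ be the graph formed by the trees and the axes of the rectangles.

Since $Z$ is compact, there is a $\delta>0$ such that marked points in different components of $Z$ also lie in different components of its $\delta$-neighborhood $Z^\delta$. For large $L$, the set $\Gamma_L$ misses the long sides of all rectangles, and its part outside their interiors lies in $Z^\delta$.

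View a path of the flow as a polygonal curve in $\Gamma_L$. Each visit to the interior of $Q_i$ either passes from one short side to the other, or returns to the side by which it entered. Replace each visit of the second kind by a segment along that side. What remains between consecutive passages is a curve in $Z^\delta$. The corresponding marked points thus lie in the same component of $Z$, and hence in the same tree. The same holds before the first passage and after the last.

The path therefore gives a walk in $H$, which we shorten to a simple path. This simple path uses an axis only in a direction in which the original path passed through that rectangle.

Doing this for all paths gives a design on $H$ with the same session rates. Let $(a_i^L,b_i^L)$ be the loads on the $i$-th axis. For each path counted in these loads, retain one corresponding passage of the original path. This yields a feasible flow in $LQ_i$ of the kind in Lemma 4, with rates $(a_i^L,b_i^L)$. The flows in different rectangles use disjoint links, so their energies sum to at most $\beta L$.

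*Step 4: Bound its cost.* The graph $H$ is finite and does not depend on $L$. Along a further subsequence, the rates of all its paths converge. The limit is a design with session rates $r_f$ and axis loads $(a_i,b_i)$.

Choose a rational $a_i'\in[\theta a_i,a_i)$ if $a_i>0$, and put $a_i'=0$ otherwise. Choose $b_i'$ in the same way. Eventually $a_i^L\ge a_i'$ and $b_i^L\ge b_i'$. Lemma 4 and the monotonicity of $\mu$ give
$$\sum_i\ell_i\bigl(\mu(\theta^2a_i,\theta^2b_i)-\eta\bigr)\le\beta.$$
By (2), the tree edges cost at most $2K_1(1+X)\mathcal H^1(Z)=O(\eta)$.

After all rates are multiplied by $\theta^2$, the design therefore costs at most $\beta+O(\eta)$. For small $\eta$ this is less than $\beta'$, so $\Pi_k(\beta')\ge\theta^2\sum_fw_fr_f$. Letting $\theta\to1$ proves (6).

Finally, the rate bounds in Step 1 give $\limsup U_L(\infty)\le\sum_fw_fC_f$. One direct edge per session shows that $\Pi_k(\beta)=\sum_fw_fC_f$ for large $\beta$. Together with (6), this proves the last assertion. □

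*Remark 1:* By (2), $\Pi_k(\beta)=0$ for $\beta\le P_d\min_fD_f$. The starting point found in [1] thus persists in the limit. In particular, $\Pi_k$ is not concave unless it vanishes identically. □

## V. The Limit Curve for Many Sessions

When there are many sessions, they can be gathered into trunks that run at the most efficient rates. Define
$$e^*=\inf_{a+b>0}\frac{\mu(a,b)}{a+b}.$$
By (2), $e_0\le e^*<\infty$. Let $(w,D)$ have the law of $(w_1,D_1)$, and put
$$\Psi(u)=\inf_{\nu\ge0}\bigl\{\nu u+\mathbb E(w-\nu D)^+\bigr\},\qquad u\ge0.$$
This function is concave, nondecreasing, and continuous. It satisfies $\Psi(0)=0$, and $\Psi(u)=\mathbb E w$ for $u\ge\mathbb ED$.

The ratio $w/D$ has no atoms. Hence the part of the graph with $0<u\le\mathbb ED$ is traced by
$$u=\mathbb E[D;\ w>\nu D],\qquad \Psi(u)=\mathbb E[w;\ w>\nu D],\qquad \nu\ge0. \tag{7}$$
To check this, note that for this $u$, the expression in the infimum is at least $\mathbb E[w;\ w>\nu D]$ for every multiplier, with equality at $\nu$.

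*Theorem 2:* Let $\lambda>\lambda_c$. For every $\epsilon>0$,
$$\lim_{k\to\infty}\ \limsup_{L\to\infty}\ \Pr\left[\sup_{P\ge0}\left|\frac{U_L(P)}{k\bar C}-\Psi\!\left(\frac{P}{e^*\bar CkL}\right)\right|>\epsilon\right]=0.$$

**Proof** Fix $u>0$ and put $\beta=e^*\bar Cu$. We first show that $\Pi_k(\beta k)/k\to\bar C\Psi(u)$ almost surely.

Every design costs at least $e^*\sum_e|e|(a_e+b_e)\ge e^*\sum_fr_fD_f$. For any $\nu\ge0$, it follows that
$$\Pi_k(\beta k)\le\frac{\nu\beta k}{e^*}+\sum_fC_f(w_f-\nu D_f)^+.$$
The strong law of large numbers gives the upper bound $\bar C\Psi(u)$.

For the lower bound, we use a coarse grid of hubs, an idea also used for spatial networks in [15]. Take $0<u'<\min\{u,\mathbb ED\}$, with corresponding threshold $\nu$ in (7). Set $r_f=C_f$ if $w_f>\nu D_f$, and $r_f=0$ otherwise. The throughput divided by $k$ tends to $\bar C\Psi(u')$.

Divide the unit square into $m^2$ equal cells. Join each terminal to the center of its cell by its own edge. By (2), these edges cost at most $2K_1\sum_f(1+C_f)/m$.

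Fix $\eta>0$, and choose $(a,b)$ with $a+b>0$ and $\mu(a,b)\le(e^*+\eta)(a+b)$. Suppose that the total rates between two cells are $A$ in one direction and $A'$ in the other. Join their centers by $\lceil\max\{A,A'\}/(a+b)\rceil$ pairs of parallel edges. In each pair, one edge carries at most $(a,b)$ and the other at most $(b,a)$. This suffices for both directions.

Exchanging sources with destinations preserves their joint law, so $A-A'=o(k)$ almost surely. These edges therefore cost at most $(e^*+\eta)(A+A')+o(k)$ per unit length. The distance between the two centers of session $f$ is at most $D_f+2/m$. The total cost divided by $k$ thus has upper limit at most
$$(e^*+\eta)\,\bar C\,(u'+2/m)+2K_1(1+\bar C)/m.$$
This is less than $\beta$ for small $\eta$ and large $m$. Letting $u'$ increase proves the claimed limit.

Theorem 1 and the continuity of $\Psi$ now give the required convergence at $P=\beta kL$ for each fixed $\beta>0$. It also holds at $P=0$, and at $P=\infty$ by the last assertion of Theorem 1. Since $U_L$ is monotone and $\Psi$ is continuous on $[0,\infty]$, a finite set of budgets controls the supremum. □

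The proof identifies an asymptotically optimal policy. Sessions whose weight per unit distance exceeds a threshold are served at nearly full capacity, and the others are not served.

*Property 1:* The limit curve and its constants satisfy the following.

1) For unit weights, the points $(u,\Psi(u))$ include
$$\Bigl(\tfrac{2\pi}{3}x^3-2x^4+\tfrac25x^5,\ \ \pi x^2-\tfrac83x^3+\tfrac12x^4\Bigr),\qquad 0\le x\le1. \tag{8}$$
For general weights, $\Psi(u)\sim\bigl(\tfrac{9\pi}{4}\mathbb Ew^3\bigr)^{1/3}u^{2/3}$ as $u\to0$.

2) Neither $\Psi$ nor $\bar C$ depends on $P_d$. The constant $e^*$ is a concave nondecreasing function of $P_d$.

3) With the radio parameters fixed, $e^*\to e_0$ as $\lambda\to\infty$.

**Proof**

1) On $[0,1]$, the density of $D$ is $2x(\pi-4x+x^2)$ [16]. Substituting it in (7) with $x=1/\nu$ gives (8). For bounded weights and $\nu\to\infty$, it gives $u\sim\frac{2\pi}{3}\nu^{-3}\mathbb Ew^3$ and $\Psi\sim\pi\nu^{-2}\mathbb Ew^3$. Eliminating $\nu$ gives the power law.

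2) Feasibility does not involve $P_d$, and the energy of a fixed flow is affine and nondecreasing in $P_d$. The definition of $e^*$ uses infima, expectations, lower limits, and a monotone limit. Each of these preserves concavity and monotonicity.

3) Fix $(d,x)$ as in the definition of $e_0$, and take $0<\delta<d/4$. Divide a tile into squares of side $\delta$. Each is empty of relays with probability $q=e^{-\lambda\delta^2}$.

Follow the row of squares along the axis, starting and stopping at distance $M^{1/10}/2$ from the gates. Go around every cluster of empty squares that the row meets, counting corner contacts as adjacent. The outer boundary of such a cluster is an edge-connected set of occupied squares [17], with at most eight squares for each square of the cluster.

A given square lies in only exponentially many connected sets of each size. So for small $q$, these clusters w.h.p. have $O(\log M)$ squares each, and their expected total size is $O(qM/\delta)$. With probability at least $1/3$, we obtain a self-avoiding chain of at most $(1+O(q))M/\delta$ occupied squares between the gate disks.

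Put $j=\lfloor d/\delta\rfloor-2$. Take a relay in the first square, in every $j$-th square after it, and in the last square. The resulting links have length at most $d$, so the path can carry rate $x$. Lemma 3(b) gives
$$e^*\le\frac{\mu(x,0)}{x}\le(1+O(q))\,\frac{P_d+p(d,x)}{x\,j\delta}.$$
Let $\lambda\to\infty$, then $\delta\to0$, and optimize over $(d,x)$. The reverse inequality follows from (2). □

## VI. Numerical Results

For unit weights, the limit curve saturates at throughput $k\bar C$ and budget $e^*\bar CkL\,\mathbb ED$, where $\mathbb ED\approx0.5214$. Table II evaluates (8) relative to these values. It applies to every choice of radio parameters and supercritical density.

**TABLE II. The limit curve for unit weights**

| Longest session served, divided by $L$ | Fraction of saturation budget | Fraction of saturation throughput |
|---|---|---|
| 0.2 | 0.026 | 0.105 |
| 0.4 | 0.167 | 0.345 |
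| 0.6 | 0.430 | 0.620 |
| 0.8 | 0.737 | 0.850 |
| 1.0 | 0.948 | 0.975 |

The 50-node network of [1] obtains 62% of its saturation throughput from 38% of its saturation budget, while (8) gives 57%. This comparison is only an illustration, since that network is small and its weights are unequal.

## VII. Conclusions

We have determined the limiting throughput-energy curve of supercritical Poisson networks with orthogonal channels and device power. For a fixed number of sessions, it is the value of a Gilbert network problem. As the number of sessions then grows, it approaches one explicit concave curve, which device power merely stretches along the energy axis.

The order of limits is a real restriction. We do not treat a number of sessions that grows as a power of $L$, where dense flows in different directions may share links. We also give no rate of convergence, and no closed form for $\mu$, $e^*$, or $\bar C$ at finite density.

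## Appendix

**Proof of Lemma 1** We use a standard block argument, as in [3], [17]. Its input is that, for $\lambda>\lambda_c$, a rectangle of any fixed aspect ratio is crossed the long way by a path of links with probability tending to 1 as its size grows [18, Ch. 4], [19, Ch. 10].

If two links meet as segments, an endpoint of one is within distance 1 of an endpoint of the other. To see this, take on each link the endpoint nearer to the meeting point.

Partition the plane into square blocks of side $b\ge2$. Call a block *good* if both of the following hold:

- The links inside the concentric open square of side $3b$ contain, as a plane set, a simple closed curve surrounding the block.
- The concentric square of side $5b$ contains at most $K_0$ relays.

Four rectangle crossings give the first condition. So for any $\delta>0$, we can choose $b$ and then $K_0$ to make a block bad with probability less than $\delta$. Blocks whose coordinates agree modulo 5 are independent.

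The curves of two edge-adjacent good blocks meet. Their interiors overlap, and neither curve lies inside the other, because each has a point outside the other's $3b$-square. Thus, along an edge-connected set of good blocks, the endpoints of the links forming these curves induce a connected graph.

Consider an array of blocks with $n$ columns and $h'\le n$ rows. Suppose that it has fewer than $h'/2$ disjoint left-right chains of good blocks. By Menger's theorem and planar duality, there is then a top-bottom chain, with corner contacts allowed, that contains fewer than $h'/2$ good blocks. If this chain has $m\ge h'$ blocks, at least $m/2$ are bad, and at least $m/50$ of those are mutually independent. For small $\delta$, the probability is at most
$$\sum_{m\ge h'}n\,8^m2^m\delta^{m/50}\le n2^{-h'}.$$
Otherwise, the shortest of the disjoint chains has at most $2n$ blocks.

For (a), fit such an array in the rectangle, leaving a margin of two blocks. The connected graph along the short chain has at most $2nK_0$ nodes and contains the required path.

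For (b), use four overlapping arrays forming a square frame about $z$, with inner and outer half-sides approximately $1.1\rho$ and $2\rho$. Their short chains form an edge-connected set of $O(\rho)$ good blocks surrounding $z$.

A relay path from $\mathbb D(z,\rho)$ to the outside of $\mathbb D(z,3\rho)$ meets one of these blocks, and hence meets its curve. It therefore has a node within distance 1 of an endpoint of a link of that curve. Take all relays within distance 1 of such endpoints, over all the blocks. They induce a connected graph, lie in the annulus for large $\rho$, and number $O(\rho)$. A spanning tree of this graph is a ring. □
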